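# Exact Trace Thresholds for Maximum Likelihood in Predictive Linear-Gaussian and State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudary, Singh, and Wingate (2005) learn Predictive Linear-Gaussian (PLG) models from many independent traces, and suggest maximum likelihood when traces are scarce. We determine how few traces maximum likelihood can use. The data come from a stable, nondegenerate system, and all parameters are fitted, including the initial state and full covariance matrices. For scalar PLGs of dimension $n$ and sufficiently long traces, the likelihood is almost surely bounded if and only if there are at least $n+1$ traces. As the traces grow longer, maximum likelihood is consistent, in Bhattacharyya distance per step, if and only if there are at least $2n+1$. Between these thresholds, with positive probability, the fitted model's expected log-loss on a fresh trace is exponential in the trace length. We also find both thresholds exactly for Kalman filter models with observations of any dimension. When the state and the observation both have dimension $n$, about $n^2/2$ traces are required, however long they are.

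## 1 INTRODUCTION

A Linear Dynamical System (LDS) is usually fitted by maximizing its likelihood, often with the EM algorithm (Ghahramani & Hinton, 1996). Rudary, Singh, and Wingate (2005) introduced the PLG, whose state is a forecast of the next $n$ observations. They gave a moment algorithm, CE, which under a rank condition is consistent as the number of traces $K$ grows. They left open whether maximum likelihood (ML) would do better for small $K$.

One might expect a single long trace to be enough. Douc, Moulines, Olsson, and van Handel (2011) prove this for compact families of stable, minimal LDSs with nonsingular observation noise. Their initial distribution is not a free parameter, however, while that of a PLG is.

We show that unrestricted ML has two sharp thresholds in $K$. Below the first, the likelihood can be unbounded. Between the two it is bounded, but a model can store a whole trace in its initial state and read it back one step at a time. From the second on, ML is consistent with no compactness or stability constraint on the fitted model.

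Thresholds for bounded likelihood have been studied for graphical models (Buhl, 1993; Gross & Sullivant, 2018), path diagrams (Drton et al., 2019), and matrix normal models (Derksen & Makam, 2021). Trouble with noninvertible moving averages is also classical (Osborn, 1976), and Davis and Song (2011) treat their initial values as parameters. Tu, Frostig, and Soltanolkotabi (2022) show how the number of trajectories changes least-squares rates when the state is observed. We know of no earlier determination of either threshold for PLGs or LDSs.

## 2 THE MODELS

We consider states $X_t\in\mathbb R^n$ and observations $Y_t\in\mathbb R^m$ with

$$X_1\sim\mathcal N(\hat x,P),\qquad X_{t+1}=AX_t+B\xi_t,\qquad Y_t=HX_t+D\xi_t,$$

where the $\xi_t\sim\mathcal N(0,I_{m+n})$ are independent of each other and of $X_1$. Let $\mathcal P$ be the class of all $\theta=(A,B,H,D,\hat x,P)$. The standard LDSs form the subclass $\mathcal L$ with $BD^T=0$, in which state noise and observation noise are independent. Write $R=DD^T$.

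A scalar Gaussian process is a PLG with parameters $(g,C,\sigma^2)$ if

$$Y_{t+n+1}=g^TZ_t+\eta_{t+n+1},\qquad Z_t=(Y_{t+1},\dots,Y_{t+n})^T,\qquad t\ge0.$$

Here $\eta_{t+n+1}\sim\mathcal N(0,\sigma^2)$ is independent of $Y_1,\dots,Y_t$ and has covariance $C$ with $Z_t$. The mean and covariance of $Z_0$ are the remaining parameters. We require the parameters to define a process for all time.

**Proposition 1** *For $m=1$, the processes generated by $\mathcal P$ are exactly the $n$-dimensional PLGs.*

This is a form of classical stochastic realization theory (Lindquist & Picci, 2015); Appendix A.1 gives a proof. That proof encodes $(g,C,\sigma^2)$ by the trend polynomial $a(z)=1-\sum_{j=1}^n g_{n+1-j}z^j$ and the covariance generating function $f(z)$ of $\eta$. A PLG is *minimal* if $a$ has degree $n$ and shares no zero with $f$.

## 3 LEARNING BY MAXIMUM LIKELIHOOD

Fix one of the two classes. We observe the first $N$ steps of $K$ independent traces $y^1,\dots,y^K$ from a member $\theta^*$. Let $\mu_\theta$, $\Sigma_\theta$, and $p_\theta$ be the mean, covariance, and density of $N$ steps. Only models with nonsingular $\Sigma_\theta$ are candidates.

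**Definition 1** *The system $\theta^*$ is regular if its matrix $A$ has spectral radius below one and $\Sigma_{\theta^*}\succeq cI$ for some $c>0$ and all $N$.*

Every stable LDS with $R\succ0$ is regular. This includes the test systems of Rudary et al. (2005). Put

$$\ell(\theta)=\sum_k\log p_\theta(y^k),\qquad G_N=\sup_\theta\ell(\theta)-\ell(\theta^*).$$

The thresholds are determined by two integers:

| Class | $d_0$ | $d_1$ |
|---|---|---|
| $\mathcal P$ | $mn$ | $mn+n$ |
| $\mathcal L$ | $\max_r r(m+n+1-2r)$ | $n+\max_r r(m+n-2r)$ |

Both maxima range over integers $1\le r\le\min\{m,(n+1)/2\}$.

**Theorem 1** *Let $\theta^*$ be regular.*

*(a) If $K>d_0$, then almost surely $G_N<\infty$ for every $N\ge4m^3n^2$.*

*(b) If $K\le d_0$, then with positive probability $G_N=\infty$ for every $N\ge n$. The probability is one if the class is $\mathcal P$ or if $m=1$.*

When $G_N$ is finite, let $\hat\theta_N$ be any model whose log-likelihood is within $1$ of the supremum. We measure its error by the Bhattacharyya distance $\mathrm{Bh}(\theta)=-\log\int\sqrt{p_\theta p_{\theta^*}}$, and call ML *consistent* if $\mathrm{Bh}(\hat\theta_N)/N\to0$ in probability.

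**Theorem 2** *Let $\theta^*$ be regular, fix $K$, and let $N\to\infty$.*

*(a) If $K>d_1$, then almost surely $G_N=O(\log N)$ and $\mathrm{Bh}(\hat\theta_N)=O(\log N)$.*

*(b) If $d_0<K\le d_1$, the event $\mathcal E=\{\liminf G_N/N>0\}$ has positive probability. It has probability one if $\theta^*$ is standard white noise. Almost surely on $\mathcal E$, there is $\nu>0$ such that for all large $N$,*

$$\mathrm{Bh}(\hat\theta_N)\ge\nu N,\qquad \mathrm{KL}(p_{\theta^*}\,\|\,p_{\hat\theta_N})\ge e^{\nu N}.$$

The same threshold governs the PLG's dynamical parameters.

**Theorem 3** *Let $m=1$, let $\theta^*$ be regular and minimal, and fix $K$.*

*(a) If $K>d_1$, the parameters $(g,C,\sigma^2)$ of $\hat\theta_N$ converge almost surely to their true values.*

*(b) If $d_0<K\le d_1$, then almost surely on $\mathcal E$ no subsequence converges to the true values.*

The proofs are in Appendices A.2–A.6.

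**Caveats** These lower bounds concern ML, not every estimator. If the search is restricted to $\Sigma_\theta\succeq I/N$, then Lemma 6 and Appendix A.6 give the conclusions of Theorems 2(a) and 3(a) for every $K\ge1$. This resembles Hathaway's (1985) constraint for Gaussian mixtures. Our theorems describe global near-maximizers, so they do not say where a given run of EM stops. They also do not cover structured covariances, such as diagonal $R$.

## 4 EXAMPLES

**Storing a Trace in the State** Take $m=n=1$ and two traces of standard white noise. The series $\sum_t\lambda^{t-1}(y^2_t-y^1_t)$ almost surely has a nonzero root $\lambda\in(-1,1)$ (Appendix A.5). Consider the PLG with $g=\lambda$, $C=-\lambda$, $\sigma^2=1+\lambda^2$, initial variance $\lambda^2$, and initial mean

$$\mu_0=(1-\lambda^2)\sum_{j\ge1}\lambda^{j-1}y^k_j .$$

By the choice of $\lambda$, this mean is the same for both traces. The predictive variance stays at $\lambda^2$, and the predictive mean obeys

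$$\mu_{t+1}=\mu_t/\lambda+(\lambda-1/\lambda)y_{t+1}.$$

On either training trace, $\mu_t=(1-\lambda^2)\sum_{j\ge1}\lambda^{j-1}y^k_{t+j}$, so the state contains the actual future. The model gains $\log(1/|\lambda|)$ per observation over the truth, although no predictive variance tends to zero. On a fresh trace, the recursion diverges like $|\lambda|^{-t}$.

**Sizes of the Thresholds** Each entry gives the least $K$ for bounded likelihood, followed by the least $K$ for consistency.

| Dimensions | $\mathcal P$ | $\mathcal L$ |
|---|---|---|
| $m=1$ | $n+1$; $2n+1$ | $n+1$; $2n$ |
| $m=n$ | $n^2+1$; $n^2+n+1$ | $n(n+1)/2+1$; $\lfloor n^2/2\rfloor+n+1$ |
| $m=20,\ n=8$ | 161; 169 | 85; 89 |

CE's estimate of the initial covariance first becomes nonsingular at $K=n+1$. Scalar ML therefore does not lower the number of traces needed to obtain a nondegenerate model.

## 5 CONCLUSION AND FUTURE WORK

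For regular systems, longer traces cannot make up for too few traces in unrestricted ML, and we have found the exact number required. Two questions remain open. What are the thresholds for structured noise covariances? And how many traces make the Kullback–Leibler divergence per step vanish? Theorem 2(a) does not assert this stronger form of consistency.

## A APPENDIX

Finite sequences are padded with zeros, and "length $N$" means supported on the first $N$ steps. Let $S$ be the left shift, and let $\iota u=(u,0,0,\dots)$. The norm $\|\cdot\|$ is Euclidean; for polynomials it is applied to the coefficients. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $m,n,K,\theta^*$. Set

$$x^k=y^k-y^1\quad(2\le k\le K),\qquad \Delta(v)=\max_k|\langle v,x^k\rangle|.$$

Regularity, Gaussian tail bounds, and the Borel–Cantelli lemma show that almost surely $\|y^k_t\|=O(t)$. They also show that for all large $N$, the first $N$ steps satisfy $\|y^k\|^2\lesssim N$ and $|\ell(\theta^*)|\lesssim N$.

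### A.1 Proof of Proposition 1

Given $\theta\in\mathcal P$, put $a(z)=\det(I-zA)$. By the Cayley–Hamilton theorem, $\eta_t=\sum_ja_jY_{t-j}$ is a fixed linear function of $\xi_{t-n},\dots,\xi_t$ for $t>n$. This gives the PLG conditions, and it defines the PLG parameters of $\theta$.

Conversely, take a PLG. The covariance $\phi_j=\mathrm{Cov}(\eta_t,Y_{t-j})$ equals $\sigma^2+g^TC$ for $j=0$, equals $C_{n+1-j}$ for $1\le j\le n$, and vanishes for $j>n$. For $i\ge0$ put $f_i=f_{-i}=\sum_ja_j\phi_{i+j}$, and let $f(z)=\sum_if_iz^i$. These equations are triangular, so $(g,C,\sigma^2)\mapsto(a,f)$ is a homeomorphism.

Let $T(a)$ be the Toeplitz matrix $(a_{t-s})_{t,s\ge1}$, and put $U=T(a)Y$. Then

$$\mathrm EU_t=0,\qquad\mathrm{Cov}(U_t,U_s)=f_{t-s}\qquad(t>n,\ s\ge1).\tag{1}$$

In particular $f\ge0$ on the unit circle. If $f\ne0$, the Fejér–Riesz theorem gives $f(z)=b(z)b(1/z)$, where $b$ is real, has degree exactly $n$, and has all its zeros in the closed disc. By (1), $\mathrm{Cov}(U)-T(b)T(b)^T$ vanishes outside its leading $n\times n$ block, which we call $P$.

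The vectors $T(b)^Te_t$ for $t>n$ are the shifts of the outer polynomial $z^nb(1/z)$. By Beurling's theorem their span is dense in $\ell^2$. Any vector in $\mathbb R^n$ therefore extends to a finite sequence $w$ with $\|T(b)^Tw\|$ arbitrarily small, which proves $P\succeq0$. If $f=0$, the same conclusion holds with $b=0$.

Thus $U$ has the law of $T(b)\xi+(X_1,0,\dots)$, with scalar white noise $\xi$ and $\mathrm{Cov}(X_1)=P$. It is realized by

$$Y_t=X_{t,1}+b_0\xi_t,\qquad X_{t+1,j}=X_{t,j+1}-a_jY_t+b_j\xi_t,\qquad X_{t,n+1}=0.\qquad\square$$

### A.2 Relations and the Proof of Theorem 1(b)

We first describe directions in which a model can have zero variance.

The class $\mathcal P$ has one *type*, $(r,s)=(m,n)$. The class $\mathcal L$ has the types $(r,s)=(r,n+1-r)$ for $1\le r\le\min(m,n)$. A nonzero real polynomial $b$ is *allowed* if $\deg b\le s$ and, for $\mathcal L$, $b(0)=0$. A *relation* is a nonzero $v\in\ell^2(\mathbb R^m)$ whose terms lie in an $r$-dimensional subspace $V$ and which satisfies $b(S)v=0$ for an allowed $b$.

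The $m\times s$ matrices of rank at most $r$ form a variety of dimension $d=r'(m+s-r')$, where $r'=\min(r,s)$. The allowed polynomials of unit norm form a sphere of dimension $e$, where $e=n$ for $\mathcal P$ and $e=s-1$ for $\mathcal L$. Maximizing over types gives

$$d_0=\max d,\qquad d_1=\max(d+e).$$

For $\mathcal L$, a type with $r>s$ is dominated by the type $(s,r)$. This explains the range of $r$ in Section 3.

**Lemma 1** *Let $v$ be a unit relation, $\alpha\in\mathbb R$, and $0\le\gamma\le1$. The process with mean $\alpha v$ and covariance $I-\gamma vv^T$ belongs to the class.*

*Proof.* Let $E$ be the span of the $S^jv$, together with $\iota V$ in the case of $\mathcal L$. It is shift-invariant, and for $\mathcal P$ it has dimension at most $n$. For $\mathcal L$, write $b=zb_1$. Then $b_1(S)v\in\iota V$, so $\dim E\le r+s-1=n$.

Use $E$ as the state space, with $A=S|_E$ and $Hw=w_1$. The map $W=\binom AH$ is an isometry, so we may give $\binom BD\xi_t$ the covariance $I-WW^T$. For $\mathcal L$, the range of $H^T$ is $\iota V$, and hence $BD^T=-AH^T=0$.

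If $X_1\sim\mathcal N(0,I)$, induction shows that the output is standard white noise. Since $HA^{t-1}w=w_t$, the contribution of $X_1$ to the output sequence is $X_1$ itself. Now change its law to $\mathcal N(\alpha v,I-\gamma vv^T)$, and add unused states if $\dim E<n$. $\square$

**Lemma 2** *Fix a type and $0<\rho<1$. If $K\le d+e$, then with positive probability some relation satisfies $\sum_t\rho^{-2t}\|v_t\|^2<\infty$ and is orthogonal to every $x^k$. If $K\le d$, the same holds with a relation of length $s$.*

*Proof.* Let $\mathcal H$ be this weighted Hilbert space. Its dual $\mathcal H'$ has weights $\rho^{2t}$. Take an $m\times s$ matrix $M$ of rank $r'$ and a monic allowed $b$ near $z^s$. Let $v(M,b)$ solve $b(S)v=0$, with the columns of $M$ as its first $s$ terms. This defines a smooth map from a manifold of dimension $d+e$ into $\mathcal H$.

Choose a base point at which no nonzero polynomial of degree below $s$ annihilates $v$. This holds when $b=z^s$ and the last column of $M$ is nonzero, and at all nearby points. The derivative there is injective: $\dot v=0$ forces $\dot M=0$ and $\dot b(S)v=0$, so $\dot b=0$. Its range contains $v$, by scaling $M$.

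There is therefore a $(K-1)$-parameter slice $\varphi$ for which $\varphi(0),\partial_2\varphi(0),\dots,\partial_K\varphi(0)$ are linearly independent. Choose $\bar x^k\in\mathcal H'$ with

$$\langle\varphi(0),\bar x^k\rangle=0,\qquad\langle\partial_j\varphi(0),\bar x^k\rangle=\delta_{jk}.$$

By the implicit function theorem, the equations $\langle\varphi,x^k\rangle=0$ are solvable for all $(x^k)$ in an open neighborhood of $(\bar x^k)$.

The law of $(x^k)$ on $(\mathcal H')^{K-1}$ is Gaussian. By regularity, every nonzero continuous linear functional has positive variance, so the law charges every nonempty open set. For the last claim, hold $b=z^s$ fixed. $\square$

To prove Theorem 1(b), take a unit relation of length $s\le n$ from Lemma 2. Apply Lemma 1 with $\alpha=\langle v,y^1\rangle$. Every residual $y^k-\alpha v$ is orthogonal to $v$, so

$$\ell=\text{const}-\tfrac K2\log(1-\gamma)\to\infty\quad\text{as }\gamma\uparrow1.$$

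For $\mathcal P$, or for $m=1$, every nonzero sequence of length $n$ is a relation. The $K-1<mn$ linear equations then always have a nonzero solution. $\square$

### A.3 Directions of Small Variance

We next prove a converse to Lemma 1 that is uniform over the whole class.

Integrals over the unit circle use normalized measure. If a nonzero Laurent polynomial $p$ has its exponents in an interval of length $j$, then for $0<\epsilon<1$,

$$\mathrm{meas}\{|p|\le\epsilon^j\max|p|\}\le c_j\epsilon.\tag{2}$$

This Remez-type bound holds because, on that set, some linear factor satisfies $|z-z_i|\le\epsilon(1+|z_i|)$.

For $w$ of length $N$, put $\hat w(z)=\sum_tw_t^Tz^{-t}$. Then $\|\hat w(z)\|^2\le N\|w\|^2$. A set of measure at most $1/(2N)$ therefore carries at most half of $\int\|\hat w\|^2=\|w\|^2$.

Let $h(z)=\sum_jh_jz^j=D+zH(I-zA)^{-1}B$, and define

$$q(v)=\mathrm{Var}(\langle v,Y\rangle\mid X_1)=\sum_{i\ge1}\Big\|\sum_{j\ge0}v_{i+j}^Th_j\Big\|^2 .$$

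Thus $q(Sv)\le q(v)\le v^T\Sigma_\theta v$. Call $w$ *state-free* if $\sum_tw_t^THA^{t-1}=0$. In that case $\langle w,Y\rangle$ has mean zero and variance $q(w)$, and the same is true after delaying $w$ by any number of steps.

**Lemma 3** *Suppose $q(w)\ge\omega\|w\|^2$ for all state-free $w$ of length $2mn$. Then $q(w)\gtrsim\omega N^{-2mn}\|w\|^2$ for all state-free $w$ of length $N$.*

*Proof.* Put $a=\det(I-zA)$ and $\Phi=|a|^2hh^*$. This is a matrix Laurent polynomial with real coefficients and exponents in $[-n,n]$.

For state-free $w$, all nonnegative powers in the expansion of $\hat wh$ at zero vanish. The remaining coefficients are those in the formula for $q$. Hence, even for unstable $A$,

$$q(w)=\int\hat w\,\Phi\,\hat w^*/|a|^2 .$$

By adding independent observation noise and then letting it vanish, we may assume $p=\det\Phi\not\equiv0$. Put $\psi=\operatorname{tr}\operatorname{adj}\Phi$.

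Each row of $z^{-mn-1}a\operatorname{adj}\Phi$ is $\hat w$ for some $w$ of length $2mn$. This $w$ is state-free by Cayley–Hamilton, because $z^{-n}a(z)=\det(z^{-1}I-A)$. Summing the hypothesis over the rows gives

$$\int p\psi\ \ge\ \omega\int|a|^2\|\operatorname{adj}\Phi\|_F^2\ \ge\ \frac\omega m\int(|a|^2\psi)\,\psi .$$

For two nonnegative trigonometric polynomials of bounded degree, the integral of their product is at least a constant times the product of their maxima, by compactness. Therefore $\max p\gtrsim\omega\max(|a|^2\psi)$, and almost everywhere

$$\lambda_{\min}(\Phi/|a|^2)\ge\frac p{|a|^2\psi}\gtrsim\frac{\omega p}{\max p}.$$

By (2), this is $\gtrsim\omega N^{-2mn}$ outside a set of measure at most $1/(2N)$. Integrating proves the lemma. $\square$

Put $\chi=1+\sum_k(y^k-\mu_\theta)^T\Sigma_\theta^{-1}(y^k-\mu_\theta)$. The Cauchy–Schwarz inequality gives

$$\sum_k\langle v,y^k-\mu_\theta\rangle^2\le\chi\,v^T\Sigma_\theta v,\qquad\Delta(v)^2\le2\chi\,v^T\Sigma_\theta v.\tag{3}$$

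Call a unit $v$ of length $N$ a *$\delta$-relation* if, for some type,

$$\|v-v'\|\le\delta\quad\text{and}\quad\|b(S)v'\|\le\delta,$$

where $b$ is a unit allowed polynomial and $v'$ has length $N$ and terms in an $r$-dimensional subspace.

**Lemma 4** *Almost surely there is $\kappa>0$ such that the following holds for all $N\ge4m^3n^2$, all $\theta$, and all $0<\delta<1$. Every unit $v$ with $v^T\Sigma_\theta v\le\kappa\delta^4N^{-2mn}/\chi$ is a $\delta$-relation.*

*Proof.* The first $2m^2n$ disjoint windows of length $2mn$ in $y^1$ almost surely form a basis of $\mathbb R^{2m^2n}$. Apply (3) to the delays of a state-free $w$ of length $2mn$. This gives $q(w)\ge\kappa_0\|w\|^2/\chi$, where $\kappa_0>0$ depends only on those windows.

By Lemma 3, $q(w)\ge\beta\|w\|^2$ for state-free $w$ of length $N$, with $\beta=c\kappa_0N^{-2mn}/\chi$. Being state-free imposes only $n$ linear conditions, and $\sqrt q$ is a seminorm. We conclude:

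> $(\ast)$ Any $n+1$ sequences of length $N$ with $q\le\beta\delta^2$ have a linear combination, with unit coefficient vector, of norm at most $\sqrt{n+1}\,\delta$.

It suffices to show that, for $\delta$ below a constant, a unit $v$ with $q(v)\le\beta\delta^4$ is an $O(\delta)$-relation. For $\mathcal P$, apply $(\ast)$ to $v,Sv,\dots,S^nv$.

For $\mathcal L$, regard $v$ as an $m\times N$ matrix. Let $u_1,\dots,u_r$ be its left singular vectors with singular value at least $\delta$; note that $r\ge1$. Project the terms of $v$ onto their span to obtain $v'$, so that $\|v-v'\|\le\sqrt m\,\delta$.

Independence of the two noises gives $\sum_tv_t^TRv_t\le q(v)$. Hence

$$q(\iota u_i)=u_i^TRu_i\le\beta\delta^2.$$

The $\iota u_i$ are orthonormal, so $(\ast)$ forces $r\le n$. Now apply $(\ast)$ to $\iota u_1,\dots,\iota u_r,v,\dots,S^{n-r}v$. We obtain

$$\|\iota u+b_1(S)v\|\lesssim\delta,\qquad\|u\|^2+\|b_1\|^2=1,\qquad\deg b_1\le n-r.$$

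Since $\|u\|\lesssim\delta+\|b_1\|$, we have $\|b_1\|\gtrsim1$. Applying $S$ removes $\iota u$. The allowed polynomial $b=zb_1/\|b_1\|$ therefore satisfies $\|b(S)v'\|\le\|b(S)v\|\lesssim\delta$. $\square$

### A.4 Proof of Theorem 1(a)

**Lemma 5** *If $K>d_0$ and $N\ge n$, then almost surely there is $\delta\in(0,1)$ such that every $\delta$-relation has $\Delta(v)\ge\delta$. If $K>d_1$, then almost surely one may take $\delta=N^{-(n+2)K}$ for all large $N$.*

*Proof.* For a fixed unit $v$, regularity gives $\Pr(\Delta(v)\le\epsilon)\lesssim\epsilon^{K-1}$. The unit $m\times s$ matrices of rank at most $r$ have a $\delta$-net of size $O(\delta^{1-d})$. To obtain it, cover the possible column spaces and then the unit sphere for each.

Suppose $K>d_0$. Restrict to $\max_k\|x^k\|\le L$ for an arbitrary $L$, take a union bound over the net, and let $\delta\to0$. This shows that almost surely no nonzero sequence of length $s$ and rank at most $r$ has $\Delta=0$.

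If the first claim failed, compactness would give a unit $v$ of length $N$ and rank at most $r$ with $b(S)v=0$ and $\Delta(v)=0$. Since $S$ is nilpotent on sequences of length $N$, the equation $b(S)v=0$ implies $S^sv=0$. We have just excluded such a $v$.

Now suppose $K>d_1$. For a unit allowed $b$, consider the map $\mathbb R^N\to\mathbb R^{N-s}$ that returns the first $N-s$ terms of $b(S)w$. Its transpose is multiplication by $b$. By (2), its least singular value is $\gtrsim N^{-s}$, and its kernel has dimension $s$.

Take a $\delta$-net of the unit allowed polynomials. For each member, take a $\delta$-net of the unit $m\times N$ matrices of rank at most $r$ whose rows lie in that kernel. Over all types, this gives $O(\delta^{1-d_1})$ points.

Every $\delta$-relation lies within $O(N^n\delta)$ of one of these points. Indeed, we may round $b$ to the net, project the rows of $v'$ onto the kernel, and normalize. The projection does not increase the rank.

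The probability that some net point has $\Delta\le N^{n+2}\delta$ is

$$\lesssim\delta^{K-d_1}N^{(n+2)(K-1)}\le N^{-n-2},$$

which is summable. Eventually $\|x^k\|\le N$, so every $\delta$-relation has $\Delta\ge N^{n+2}\delta-O(N^{n+1}\delta)\ge\delta$. $\square$

Combine Lemmas 4 and 5 with (3). With $\zeta=\min(\kappa\delta^4N^{-2mn},\delta^2/2)$, every $\theta$ satisfies

$$\lambda_{\min}(\Sigma_\theta)\ge\zeta/\chi,\qquad-2\ell(\theta)\ge\chi-1-KmN\log(\chi/\zeta).\tag{4}$$

The last expression is bounded below over $\chi\ge1$. This proves Theorem 1(a). $\square$

### A.5 Proof of Theorem 2

The next lemma combines the standard square-root likelihood argument (e.g., Wong & Shen, 1995) with a bound of Warren (1968) and Pollack and Roy (1993). That bound says that $j\ge p$ real polynomials of degree at most $k$ in $p$ variables have at most $(cjk/p)^p$ sign patterns, for an absolute constant $c$.

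**Lemma 6** *Let $K\ge1$. Almost surely, for all large $N$, every $\theta$ with $\ell(\theta)\ge\ell(\theta^*)-1$ satisfies*

$$\ell(\theta)-\ell(\theta^*)+2K\,\mathrm{Bh}(\theta)\lesssim\log\max\{N,1/\lambda_{\min}(\Sigma_\theta)\}.$$

*Proof.* For $M=2^jN$ with $j\ge0$, consider the models with $\Sigma_\theta\succeq I/M$ and $\log p_\theta(y)\ge-M^2$ for some $\|y\|\le N$. This set is deterministic. For large $N$, the models in the lemma satisfy its second condition.

On this set, the entries of

$$\Sigma_\theta^{-1},\qquad\Sigma_\theta^{-1}\mu_\theta,\qquad\mu_\theta^T\Sigma_\theta^{-1}\mu_\theta,\qquad\log\det\Sigma_\theta$$

are all $O(M^3)$. Round them to a grid of spacing $cM^{-4}$. For small $c$, models with the same rounded values have log-densities within $1$ of each other on the ball $\|y\|\le N$.

Each comparison with a grid value is the sign of a polynomial in $\theta$ of degree $O(N^2)$, after clearing denominators or exponentiating. There are $O(M^9)$ comparisons and a fixed number of variables. The rounding therefore produces at most $M^{c'}$ cells. Choose a representative $\theta'$ in each.

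Let $I(\theta)=\int_{\|y\|\le N}\sqrt{p_\theta p_{\theta^*}}\le e^{-\mathrm{Bh}(\theta)}$. By Markov's inequality, the probability that all traces lie in the ball and some representative violates

$$e^{(\ell(\theta')-\ell(\theta^*))/2}\le M^{c'+2}I(\theta')^K$$

is at most $M^{-2}$. This is summable over $j$ and $N$. Passing from $\theta'$ to any $\theta$ in its cell costs a factor of at most $e^K$. Take logarithms, using the least admissible $M$. $\square$

**Part (a)** For large $N$, Lemma 5 gives $\zeta\ge N^{-O(1)}$. If $\ell(\theta)\ge\ell(\theta^*)-1$, then (4) gives $\chi\lesssim N\log(N\chi)$, so $\chi\le N^2$. Hence $\lambda_{\min}(\Sigma_\theta)\ge N^{-O(1)}$, and Lemma 6 gives both claims.

**Part (b): Positive Probability** Take a unit relation $v$ from Lemma 2, and let $\tilde v$ be its first $N$ terms. Apply Lemma 1 with $\alpha=\langle v,y^1\rangle$ and $\gamma=1-N^4\rho^{2N}$. This model depends on the infinite traces, which is harmless because we are bounding a supremum.

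The only eigenvalue of $\Sigma_\theta$ other than one is $\tau=1-\gamma\|\tilde v\|^2\sim N^4\rho^{2N}$. Moreover,

$$\Sigma_\theta^{-1}=I+(\gamma/\tau)\tilde v\tilde v^T,\qquad\langle\tilde v,y^k-\alpha\tilde v\rangle=O(N\rho^N).$$

Let $\ell_0$ be the log-likelihood of standard white noise. Then

$$\ell(\theta)=\ell_0+KN\log(1/\rho)-O(\log N).\tag{5}$$

Eventually $\ell_0-\ell(\theta^*)\ge-c_0N$ for a deterministic $c_0$. Choosing $\rho$ small proves $\Pr(\mathcal E)>0$.

**Part (b): Test Error** On $\mathcal E$, Lemma 6 shows that $\lambda_{\min}(\Sigma_{\hat\theta_N})$ is exponentially small. The true variance along its eigenvector is at least $c$. If the ratio of the true to the fitted variance in some direction is $\varrho$, projection onto that direction gives

$$\mathrm{Bh}\ge\tfrac14|\log\varrho|-\tfrac12\log2,\qquad\mathrm{KL}\ge\tfrac12(\varrho-1-\log\varrho).\tag{6}$$

Both lower bounds follow.

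**Part (b): White Noise** Now $\ell_0=\ell(\theta^*)$. By (5), any geometrically decaying relation orthogonal to the $x^k$ suffices.

For $\mathcal P$, let $F(\lambda)$ be the matrix with rows $\sum_t\lambda^{t-1}(x_t^k)^T$. Consider the event that

$$\sum_{i=1}^nF(\lambda_i)u_i=0$$

for some distinct $\lambda_i\in(-1,1)$ and some $u_i$, not all zero. On this event, $v_t=\sum_i\lambda_i^{t-1}u_i$ is a suitable relation. The event has positive probability by the proof of Lemma 2, using a base point with distinct real roots.

The Gaussian process $F(\tanh\vartheta)/\cosh\vartheta$ is stationary, with covariance proportional to $1/\cosh(\vartheta-\vartheta')$. This process is familiar from random polynomials (Dembo et al., 2002). Its covariance tends to zero, so it is ergodic. Our event is invariant under translations of $\vartheta$, and thus has probability one.

For $\mathcal L$, take a type with $d+e=d_1$. Let $J$ have rows $(x^k_1)^T$, and build $F$ from the sequences $Sx^k$. Use the event that

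$$Ju_0+\sum_{i=1}^{s-1}F(\lambda_i)u_i=0,$$

where the $\lambda_i\in(-1,1)$ are distinct and $u_0,\dots,u_{s-1}$ are not all zero and span at most $r$ dimensions. Given $J$, ergodicity shows that its probability is zero or one.

By the proof of Lemma 2, the event contains a product of nonempty open sets for $J$ and $(Sx^k)$. It is also preserved by invertible linear recombinations of the $x^k$. Since $K-1\ge d_0\ge m$, the matrix $J$ almost surely has full column rank, and these recombinations act transitively on such matrices. The conditional probability is therefore positive, and hence one, for almost every $J$. $\square$

### A.6 Proof of Theorem 3

Let $(a,f)$ belong to $\hat\theta_N$, and let $(a_*,f_*)$ belong to $\theta^*$. Write $a^\sharp(z)=a(z)a(1/z)$. By stability, $a_*$ has no zero in the closed unit disc.

**Part (a)** We use only the bound $\mathrm{Bh}(\hat\theta_N)=O(\log N)$. Put $\bar a=a/\|a\|$ and $\bar f=f/\|a\|^2$. Filter a fresh trace by $\bar aa_*$, and discard the first $2n$ terms. By (1), the result is centered and stationary. Its covariance generating function is $a_*^\sharp\bar f$ under $\hat\theta_N$, and $\bar a^\sharp f_*$ under $\theta^*$.

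Under both laws, blocks of length $2n+1$ separated by gaps of $2n$ are independent and identically distributed. The Bhattacharyya distance adds over such blocks and cannot increase under a map. The distance for one block is thus $O(N^{-1}\log N)$.

The true block covariances lie in a compact set of positive definite matrices, because $\|\bar a\|=1$. It follows that

$$a_*^\sharp\bar f-\bar a^\sharp f_*\to0.$$

Pass to a subsequence on which $\bar a$ converges. By minimality, none of the $2n$ zeros of $a_*^\sharp$ is a zero of $f_*$. The limit of $(\bar a^\sharp,\bar f)$ is therefore a positive multiple of $(a_*^\sharp,f_*)$. In particular, $\bar a(0)$ has a nonzero limit. So $a\to a_\infty$ and $f\to c'f_*$, where $a_\infty^\sharp=c'a_*^\sharp$ and $c'>0$.

Suppose $a_\infty$ has a zero $z_\infty$ in the unit disc. Choose zeros $z_N\to z_\infty$ of $a$, and put $W=\sum_{t\le N}z_N^tU_t$, where $U=T(a)Y$. Then $W$ involves only the last $n$ observations, with exponentially small coefficients.

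By (6), $\Sigma_{\hat\theta_N}\preceq N^{O(1)}I$, so the fitted variance of $W$ tends to zero. But (1) gives

$$\mathrm{Cov}(W,U_{n+1})=z_N^{n+1}f(z_N).$$

Hence $f_*(z_\infty)=0$, contradicting minimality. All zeros of $a_\infty$ therefore lie outside the disc, which gives $a_\infty=a_*$ and $c'=1$.

**Part (b)** Work on $\mathcal E$, and suppose $(a,f)\to(a_*,f_*)$ along a subsequence. Regularity gives $f_*\ge c|a_*|^2>0$ on the circle. Along the subsequence, we thus eventually have $c_1\le f\le c_2$ for positive constants $c_1,c_2$.

The eigenvalue $\lambda=\lambda_{\min}(\Sigma_{\hat\theta_N})$ is exponentially small. So is $\chi\lambda$, because $\ell(\hat\theta_N)\ge-O(N)$ implies $\chi\lesssim N(1+\log(1/\lambda))$. Write an eigenvector as $v=T(a)^Tw$, scaled so that $\|w\|=1$. Then $\|v\|=O(1)$, and by (3) both $\mathrm{Var}\langle w,U\rangle$ and $\Delta(v)$ are exponentially small.

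By (1) and Cauchy–Schwarz, $(T(f)w)_t$ is exponentially small, uniformly over $n<t\le N$. Split $w=(w',w'')$ with $w'\in\mathbb R^n$, and write these rows of $T(f)$ as $(T'\ \ T'')$. The spectrum of $T''$ lies in $[c_1,c_2]$. Up to an exponentially small error,

$$w''=-c_2^{-1}\sum_{j\ge0}(I-T''/c_2)^jT'w'.$$

The $j$th term has length $n(j+1)$ and norm $O((1-c_1/c_2)^j)$. The series is therefore dominated by a fixed geometric sequence.

On a further subsequence $w'$ converges. Then $w$ converges to a unit vector $w_\infty$, given by the same series with $f=f_*$ and $N=\infty$. This vector lies in a deterministic $n$-dimensional space of geometrically decaying sequences.

Since $x_t^k=O(t)$, we may pass to the limit in $\Delta(v)$ and obtain $\langle T(a_*)^Tw_\infty,x^k\rangle=0$ for all $k$. The operator $T(a_*)$ is invertible on $\ell^2$. Thus $K-1\ge n$ jointly nondegenerate Gaussian functionals share a nonzero null vector in a fixed $n$-dimensional space. This event has probability zero. $\square$
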